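\documentclass[12pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{The Minimal Asymptotic Variance of Set Intersection Estimation over All Mergeable Sampling Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen, Katzir and Yehezkel found the minimal variance with which the intersection size of two sets can be estimated from their MinHash sketches. We ask what the minimum becomes when the sketch may be chosen too. We allow every mergeable rule that keeps at most $m$ randomly hashed elements of a set in expectation. The set sizes and then $m$ tend to infinity, while the Venn regions have fixed positive proportions. For two sets we find the minimal variance exactly, and show that a hybrid of MinHash and bottom-$m$ sampling, tuned to these proportions, attains it. For sets of equal size, bottom-$m$ is optimal exactly when the Jaccard similarity is at most $1/3$, and MinHash exactly when it is at least $(\sqrt5-2)^{1/2}\approx0.486$. In between, a hybrid beats both. For any set expression on a fixed number $k$ of sets, no sketch in the class improves on bottom-$m$ by a factor larger than the harmonic number $H_k$. For suitable $k$-way intersections, MinHash improves on it by any factor below $H_k-1$.
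\end{abstract}

\section{Introduction}\label{sec:intro}

A system that answers queries about large data streams makes two decisions. Before the data arrive, it decides which few elements of each stream to keep. When a query arrives, it decides how to turn these elements into an estimate. The first decision is usually required to be \emph{mergeable}: the sketch of a union must be computable from the sketches of its parts. A mergeable sketch is unaffected by repetitions, by arrival order, and by the division of a stream among machines.

A basic query is the number $n=\abs{A\cap B}$ of distinct elements that two streams share. For example, $A$ and $B$ may be the flows seen at two routers, or the values in two database columns. Cohen, Katzir and Yehezkel \cite{CKY} studied the second decision for this query. They fixed the MinHash sketch, computed its Fisher information matrix, and obtained the Cram\'er--Rao bound for $n$.

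This paper is about the first decision: \emph{can some other mergeable way of keeping $m$ elements give a smaller variance, and what is the smallest possible?} The obvious candidate is the bottom-$m$ sketch, which keeps the $m$ smallest hash values and makes the two samples overlap as much as possible. It turns out that a large overlap is not always desirable.

Throughout the paper, hashing is fully random and space is counted in stored elements. Variances are asymptotic: first the set sizes and then $m$ tend to infinity, with fixed positive proportions of the Venn regions. The lower bounds are local minimax bounds, so they also cover biased estimators. Let $a=\abs A$, $b=\abs B$ and $u=\abs{A\cup B}$. Our contributions are the following.
\begin{enumerate}
\item The minimal variance over all mergeable sampling sketches and all estimators is $n^2/(mf^*)$, where
\begin{equation*}
f^*=\max_{\frac nu\le w\le\frac n{\max(a,b)}}\left(\frac{w}{1-n/a+w}+\frac{w}{1-n/b+w}-w\right)
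\end{equation*}
(Theorem \ref{thm:two}). The left endpoint gives the bound of \cite{CKY}, and the right endpoint gives the variance of bottom-$m$. Each interior point is realized by dividing the space between the two sketches.
\item We determine exactly when each of these two sketches is optimal (Corollary \ref{cor:phases}). For $a=b$, MinHash beats bottom-$m$ if and only if the Jaccard similarity exceeds $\sqrt2-1$. We also prove that no sketch is optimal for all proportions (Theorem \ref{thm:nouniform}).
\item For any set expression on $k$ sets, with $k$ fixed, bottom-$m$ is within a factor $H_k=1+\frac12+\dots+\frac1k$ of the optimum. This factor cannot be replaced by anything below $H_k-1$, even for intersections (Theorem \ref{thm:many}).
\end{enumerate}

The proofs use the \emph{window} of a sketch, the set of hash values that it would accept next. The Fisher information of any sampling sketch depends only on the expected sizes of the windows and of their overlaps. The overlap of the windows of $A$ and $B$ lies inside each of them, and by mergeability it contains the window of $A\cup B$. Bottom-$m$ attains the first of these extremes, and MinHash attains the second.

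Section \ref{sec:related} reviews earlier work. Section \ref{sec:new} derives the likelihood function, presents the hybrid scheme and proves its optimality for two sets. Section \ref{sec:analysis} compares the two known sketches with the optimum, and Section \ref{sec:num} gives numerical values. Section \ref{sec:conclusion} concludes. Two technical lemmas are proved in the Appendix.

\section{Related Work and Previous Sketches}\label{sec:related}

A MinHash sketch \cite{Broder} keeps the extreme hash value under each of $m$ hash functions. We use its stochastic averaging form, also allowed in \cite{CKY}, which hashes the elements into $m$ buckets and keeps the minimum of each bucket. A bottom-$m$ sketch \cite{Beyer,Broder,CK07} keeps the $m$ smallest values of one hash function. Cohen and Kaplan \cite{CK07} showed that a sketch of $m$ independent minima of a set can be simulated from its bottom-$m$ sketch. Our results show that bottom-$m$ does not dominate MinHash when the sketches of two sets are read together.

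Many works improve the estimator for a given sketch. Cohen and Kaplan \cite{CK09} exploit the elements that are discarded when bottom-$m$ sketches are merged. Likelihood methods for intersections are developed in \cite{CKY}, by Ting \cite{Ting16}, and by Ertl \cite{Ertl17,Ertl21}. Dasgupta et al.\ \cite{Theta} give unbiased estimators and variance bounds for a broad family of threshold sampling rules.

The two closest results that range over sketches are the following. Pagh, St\"ockel and Woodruff \cite{PSW} show that $b$-bit MinHash is space optimal for two-set intersection, up to a constant factor, among all summaries. Their model is more general than ours, but a constant-factor bound cannot separate sketches whose variances differ by a bounded ratio. Pettie and Wang \cite{PW} find an exact constant by optimizing Fisher information per bit over a class of mergeable sketches, for the cardinality of a single set. To our knowledge, the exact optimum for intersections over all mergeable sampling sketches was not known, and neither was the $H_k$ bound.

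We use several known ideas. Our merging axiom is the path independence of Plott \cite{Plott}. For one set, windows are the complements of the hulls of Last and Molchanov \cite{LM}. Lemma \ref{lem:window} and the case $k=1$ of Lemma \ref{lem:like} essentially appear in their work. The measure of a window is the update probability used in \cite{HIP,Ting14}, and averaging information over scales is in the spirit of \cite{PW}. Lemma \ref{lem:harmonic} adapts the reliability theory of monotone systems \cite{BP,BEM}.

\section{A Hybrid Scheme with Optimal Variance}\label{sec:new}

\subsection{The Model}

Every element receives an independent hash value from a standard Borel probability space $(\Omega,\mu)$ without atoms. A \emph{mergeable sampling sketch} is a measurable map $S$ on the finite subsets of $\Omega$ such that
\begin{equation}\label{eq:axioms}
S(X)\subseteq X,\qquad S(X\cup Y)=S\big(S(X)\cup S(Y)\big).
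\end{equation}
It has \emph{size at most $m$} if $\E\abs{S(X)}\le m$ whenever $X$ consists of a fixed number of independent hash values. The space $\Omega$ is part of the design.

The class contains every sketch that keeps the maximizers of $m$ real functions on $\Omega$, with ties broken by a fixed order. These functions may be arbitrarily dependent. Our lower bounds therefore also apply to summaries computed from $m$ such maxima, such as HyperLogLog \cite{HLL} and SetSketch \cite{Ertl21}.

Consider sets $A_1,\dots,A_k$. For nonempty $T\subseteq[k]$, let $\theta_T$ be the number of elements that belong to exactly the sets indexed by $T$. We call $\theta$ the Venn vector. A \emph{set expression} is a nonempty family $\mathcal E$ of such $T$, and its size is $n=\sum_{T\in\mathcal E}\theta_T$. The intersection is $\mathcal E=\{[k]\}$. Table \ref{tab:notation} lists the notation, which follows \cite{CKY} when $k=2$.

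\begin{table}[htb]
\centering
\begin{tabular}{|c|c|}\hline
value & notation\\\hline
$\abs{A_i}$, \ $\abs{A_1\cup\dots\cup A_k}$ & $a_i$, \ $u$\\\hline
$\abs A$, \ $\abs B$, \ $\abs{A\setminus B}$, \ $\abs{B\setminus A}$ & $a$, \ $b$, \ $\alpha$, \ $\beta$\\\hline
$\alpha/a$, \ $\beta/b$ & $p$, \ $q$\\\hline
$\abs{A\cap B}/\abs{A\cup B}$ & $\rho$\\\hline
\end{tabular}
\caption{Notations}\label{tab:notation}
\end{table}

A \emph{shape} is a real vector $\theta$ with all $\theta_T>0$, and we use the same notation for shapes. A \emph{scheme} $\Sigma$ specifies, for each $m$, a sketch of size at most $m$ and an estimator $\widehat n$ that reads the $k$ samples. Let $C(\theta,\varepsilon)$ be the set of inputs whose Venn vector lies coordinatewise between $(1-\varepsilon)t\theta$ and $(1+\varepsilon)t\theta$ for some $t>0$. Define
\begin{equation*}
r_m(\varepsilon)=\limsup_{u\to\infty\text{ in }C(\theta,\varepsilon)}\E\Big(\frac{\widehat n}{n}-1\Big)^2,
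\qquad
V(\Sigma;\theta)=\lim_{\varepsilon\downarrow0}\limsup_{m\to\infty}\,m\,r_m(\varepsilon).
\end{equation*}
We call $V(\Sigma;\theta)$ the \emph{variance} of $\Sigma$ at $\theta$. It is the constant in the mean squared error $Vn^2/m$. Our goal is $V^*(\theta)=\inf_\Sigma V(\Sigma;\theta)$.

\subsection{The Likelihood Function of a Sampling Sketch}

The \emph{window} of a finite set $X\subset\Omega$ is $Z(X)=\{z\in\Omega: z\in S(X\cup\{z\})\}$.

\begin{lemma}\label{lem:window}\ \\
(a) $Z(X)=Z(S(X))$ and $S(X)=X\cap Z(X)$.\\
(b) If $X\subseteq Y$, then $Z(Y)\subseteq Z(X)$.\\
(c) If $S(P)=P$, then $S(X)=P$ if and only if $X\cap Z(P)=P$.
\end{lemma}
\begin{proof}
Taking $Y=\emptyset$ in Eq.~\eqref{eq:axioms} gives $S(S(X))=S(X)$. Hence $S(X\cup Y)=S(S(X)\cup Y)$ for all $X,Y$, and (a) follows from the definition of $Z$.

If $X\subseteq Y$, then $S(Y)\subseteq S(X)\cup(Y\setminus X)$, so $S(Y)\cap X\subseteq S(X)$. Applying this to $X\cup\{z\}\subseteq Y\cup\{z\}$ proves (b).

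The ``only if'' part of (c) follows from (a). Conversely, suppose that $X\cap Z(P)=P$, and let $y\in X\setminus P$. Then $S(P\cup\{y\})\subseteq P$, and therefore
$S(P\cup\{y\})=S\big(S(P\cup\{y\})\cup P\big)=S(P)=P$.
Inserting the points of $X\setminus P$ one at a time gives $S(X)=P$.
\end{proof}

In the \emph{Poisson model} with parameter $\theta$, the region sizes are independent Poisson variables with means $\theta_T$. The hash values with label $T$ then form a Poisson process of intensity $\theta_T\mu$. This model is a tool, and the theorems concern inputs of fixed sizes.

Let $P_i$ be the sample of $A_i$ and let $Z_i=Z(P_i)$. For $z\in\Omega$, put $R(z)=\{i:z\in Z_i\}$ and $J(z)=\{i:z\in P_i\}$. A \emph{cell} is a pair $(R,J)$ with $\emptyset\ne J\subseteq R\subseteq[k]$. Define
\begin{align*}
&W_R=\mu\{z:R(z)=R\},\qquad N_{R,J}=\abs{\{z:R(z)=R,\ J(z)=J\}},\\
&\theta_{R,J}=\sum_{T:\,T\cap R=J}\theta_T .
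\end{align*}
Both $W_R$ and $N_{R,J}$ are functions of the samples. Let $\omega_R(\theta)=\E W_R$ in the Poisson model.

\begin{lemma}\label{lem:like}\ \\
For every mergeable sampling sketch, the likelihood of $(P_1,\dots,P_k)$ in the Poisson model is
\begin{equation}\label{eq:like}
\prod_{(R,J)}\theta_{R,J}^{\,N_{R,J}}\exp(-\theta_{R,J}W_R).
\end{equation}
Moreover, $\E N_{R,J}=\theta_{R,J}\,\omega_R(\theta)$.
\end{lemma}
\begin{proof}
We use the Mecke formula \cite[Theorem 4.4]{LP}. For a Poisson process $\Pi$ with intensity measure $\Lambda$ and a measurable $h\ge0$, it states that
\begin{equation*}
\E\sum_{x}h(x,\Pi\setminus x)=\int\E\,h(x,\Pi)\,\Lambda^{r}(dx),
\end{equation*}
where the sum is over $r$-tuples of distinct points of $\Pi$.

Fix $P_1,\dots,P_k$ with $S(P_i)=P_i$, and let $P$ be their union. By Lemma \ref{lem:window}(c), a labelled configuration produces these samples if and only if two conditions hold. First, every $z\in P$ is present, with a label $T$ such that $T\cap R(z)=J(z)$. Second, every other point $(y,T)$ satisfies $T\cap R(y)=\emptyset$.

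Apply the Mecke formula with $r=\abs P$. Summing over the labels allowed by the first condition gives $\prod\theta_{R,J}^{N_{R,J}}$. The second condition has probability $\exp(-\sum\theta_{R,J}W_R)$. Thus Eq.~\eqref{eq:like} is the density of the samples with respect to a measure that does not depend on $\theta$, namely $\sum_r\mu^r/r!$ times counting measure on the feasible marks $J(z)$.

Finally, adding $z$ to $X$ does not affect whether $z\in Z(X)$. The Mecke formula with $r=1$ therefore gives $\E N_{R,J}=\theta_{R,J}\int\Pr(R(z)=R)\,\mu(dz)$.
\end{proof}

For a direction $v=(v_T)$, let $\theta^\xi_T=\theta_T(1+\xi v_T)$, and define
\begin{align*}
&v_{R,J}=\frac1{\theta_{R,J}}\sum_{T\cap R=J}\theta_Tv_T,\qquad
I_R(\theta,v)=\sum_{\emptyset\ne J\subseteq R}\theta_{R,J}\,v_{R,J}^2,\\
&\ell(v)=\frac1n\sum_{T\in\mathcal E}\theta_Tv_T .
\end{align*}
At $\xi=0$, the second derivative of the log-likelihood in $\xi$ is $-\sum N_{R,J}v_{R,J}^2$. We may differentiate under the integral sign, because $W_R\le1$ and the counts are bounded by a Poisson variable. Hence the Fisher information about $\xi$ at $0$ is
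\begin{equation}\label{eq:fisher}
F(\theta,v)=\sum_R\omega_R(\theta)\,I_R(\theta,v).
\end{equation}
At a general $\xi$ it is $F(\theta^\xi,v^\xi)$, where $v^\xi_T=v_T/(1+\xi v_T)$.

A sketch may behave differently on inputs of different magnitudes, so we average over scales. For a scheme $\Sigma$, let
\begin{align*}
\Phi_{m,L}(\theta,v)&=\frac1{m\ln L}\int_0^LF(t\theta,v)\frac{dt}t
=\frac1{m\ln L}\int_0^L\sum_R\omega_R(t\theta)I_R(\theta,v)\,dt,\\
\Phi(\theta,v)&=\lim_{\delta\downarrow0}\ \liminf_{m\to\infty}\ \liminf_{L\to\infty}\ \sup_{\abs\xi\le\delta}\Phi_{m,L}(\theta^\xi,v^\xi).
\end{align*}
The next lemma replaces the Cram\'er--Rao bound. It is proved in the Appendix.

\begin{lemma}\label{lem:vt}\ \\
For every scheme, every shape and every $v$ with $\ell(v)=1$, we have $V(\Sigma;\theta)\ge1/\Phi(\theta,v)$.
\end{lemma}

We will use the following observation repeatedly. If $\Phi_{m,L}\le Q+o(1)$ locally uniformly in $(\theta,v)$, as $L\to\infty$ and then $m\to\infty$, and if $Q$ is continuous, then $\Phi\le Q$.

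\subsection{The New Scheme}

Fix $\gamma\in[0,1]$. The \emph{$\gamma$-hybrid sketch} has $\lfloor\gamma m\rfloor$ buckets of capacity $1$. If $\gamma<1$, it has one more bucket, of capacity $m-\lfloor\gamma m\rfloor$. Let $\nu$ be the number of buckets. A hash value consists of a uniform bucket and a uniform position in $[0,1/\nu]$, so that $\mu$ is length. Each bucket keeps its smallest positions, up to its capacity. This sketch satisfies Eq.~\eqref{eq:axioms} and never stores more than $m$ elements. It is MinHash for $\gamma=1$ and bottom-$m$ for $\gamma=0$.

The window of $A_i$ in bucket $j$ is $[0,\tau_{ij}]$. Here $\tau_{ij}$ is the largest stored position if the bucket is full, and $1/\nu$ otherwise. With $\max\emptyset=0$, we get
\begin{equation}\label{eq:W}
W_R=\sum_j\psi_R(\tau_{1j},\dots,\tau_{kj}),\qquad \psi_R(x)=\Big(\min_{i\in R}x_i-\max_{i\notin R}x_i\Big)_+ .
\end{equation}
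The estimator performs one Fisher scoring step on Eq.~\eqref{eq:like}, in the manner of the Newton--Raphson scheme of \cite{CKY}. It does not need to know the shape.

\begin{algo}[Estimation from hybrid sketches]\label{alg}\
\begin{enumerate}
\item Compute all $W_R$ and $N_{R,J}$ from the sketches.
\item Let $\tilde\theta_T=N_{[k],T}/W_{[k]}$ and $\tilde n=\sum_{T\in\mathcal E}\tilde\theta_T$. If some $\tilde\theta_T$ is $0$, return $\tilde n$.
\item Find the real vector $\widehat\theta$ that minimizes
\begin{equation*}
\sum_{(R,J):\,W_R>0}\frac{(N_{R,J}-\widehat\theta_{R,J}W_R)^2}{\tilde\theta_{R,J}W_R}.
\end{equation*}
\item Return the point of $[0,2\tilde n]$ closest to $\sum_{T\in\mathcal E}\widehat\theta_T$.
\end{enumerate}
\end{algo}
For two sets, step 3 is a linear system in three unknowns.

Let $(Y_T)$ be independent exponential variables with rates $\theta_T$, and let $\tau_i=\min_{T\ni i}Y_T$. Define
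\begin{align*}
&\lambda^1_R=\E\,\psi_R(\tau_1,\dots,\tau_k),\qquad \lambda^0_R=\psi_R(1/a_1,\dots,1/a_k),\\
&\lambda_R^\gamma=\gamma\lambda^1_R+(1-\gamma)\lambda^0_R,\qquad Q_\gamma(\theta,v)=\sum_R\lambda^\gamma_R\,I_R(\theta,v).
\end{align*}
The quadratic form $Q_\gamma$ is continuous in $\theta$. It is positive definite, because $\lambda^\gamma_{[k]}\ge1/u$ and $I_{[k]}=\sum\theta_Tv_T^2$.

\begin{theorem}\label{thm:hybrid}\ \\
For every $k$, every set expression and every shape, the smallest variance of a scheme that uses the $\gamma$-hybrid sketch is
\begin{equation*}
V_\gamma(\theta)=\Big(\min_{\ell(v)=1}Q_\gamma(\theta,v)\Big)^{-1}.
\end{equation*}
Algorithm \ref{alg} attains it.
\end{theorem}
\begin{proof}
In the \emph{limit model}, every bucket is a half-line that carries independent Poisson processes of rates $\theta_T$. Lemma \ref{lem:limit} in the Appendix collects the properties of this model. Its parts (a) and (c) give $\Phi\le Q_\gamma$, so the lower bound follows from Lemma \ref{lem:vt}.

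For the upper bound, note that $V_\gamma$ is continuous. By Lemma \ref{lem:limit}(d) and compactness, it suffices to work in the limit model with parameters $\theta^{(m)}\to\theta$, and to prove that $\limsup m\,\E(\widehat n/n-1)^2\le V_\gamma(\theta)$. Let $M_{R,J}=N_{R,J}-\theta^{(m)}_{R,J}W_R$.

Let $\mathcal G$ be the event that $(\tilde\theta,W/m)$ lies in a small fixed neighborhood of $(\theta,\lambda^\gamma)$. Since $\tilde\theta_T-\theta^{(m)}_T=M_{[k],T}/W_{[k]}$, Lemma \ref{lem:limit}(a,b) and Markov's inequality give $\Pr(\mathcal G^c)=O(m^{-4})$. Also, $0\le\widehat n\le2km/W_{[k]}$, so $\widehat n$ has a bounded fourth moment. By Cauchy--Schwarz, $\mathcal G^c$ contributes $O(m^{-2})$ to the mean squared error.

On $\mathcal G$, let $\tilde F$ be the symmetric bilinear form with $\tilde F(v,v)=\sum_RW_RI_R(\tilde\theta,v)$. In this paragraph, cell averages and the functional $\tilde\ell$ are computed with $\tilde\theta$. Write $\widehat\theta_T=\theta^{(m)}_T+\tilde\theta_Te_T$. The normal equations of step 3 are
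\begin{equation*}
\tilde F(v,e)=\sum_{(R,J)}v_{R,J}M_{R,J}\quad\text{for all }v .
\end{equation*}
(Cells with $W_R=0$ have $M_{R,J}=0$ almost surely.) Let $\tilde v$ minimize $\tilde F(v,v)$ subject to $\tilde\ell(v)=1$. The Lagrange condition gives $\tilde F(\tilde v,e)=\tilde F(\tilde v,\tilde v)\,\tilde\ell(e)$. Therefore
\begin{equation*}
\frac1n\sum_{T\in\mathcal E}\widehat\theta_T-1=\frac{\tilde n}n\,\tilde\ell(e)=\frac1m\sum_{(R,J)}c_{R,J}M_{R,J},
\qquad c_{R,J}=\frac{\tilde n}{n}\cdot\frac{m\,\tilde v_{R,J}}{\tilde F(\tilde v,\tilde v)} .
\end{equation*}
Step 4 cannot increase this error, because $n\le2\tilde n$ on $\mathcal G$.

Let $v$ be the minimizer in the statement. The coefficients $c_{R,J}$ are bounded on $\mathcal G$ and converge in probability to $v_{R,J}/Q_\gamma(\theta,v)$. Since $M_{R,J}/\sqrt m$ has a bounded fourth moment, we may replace the coefficients by their limits. The $M_{R,J}$ are orthogonal, and $\E M_{R,J}^2/m\to\theta_{R,J}\lambda_R^\gamma$. We obtain
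\begin{equation*}
\limsup_{m\to\infty}m\,\E\Big(\frac{\widehat n}n-1\Big)^2\le\frac{\sum\theta_{R,J}\lambda^\gamma_Rv_{R,J}^2}{Q_\gamma(\theta,v)^2}=\frac1{Q_\gamma(\theta,v)},
\end{equation*}
as required.
\end{proof}

\subsection{The Optimal Variance for Two Sets}

Consider an arbitrary sketch of size at most $m$. Let $\sigma(s)$ be the expected measure of the window of a Poisson process of intensity $s\mu$. By Lemma \ref{lem:like} with $k=1$, the expected sample size is $s\sigma(s)$. Hence $\sigma(s)\le\min(1,m/s)$. With $G(L)=\int_0^L\sigma(s)\,ds$, it follows for $L\ge1$ and $c>0$ that
\begin{equation}\label{eq:G}
G(L)\le1+m\ln L,\qquad \abs{\int_0^L\sigma(tc)\,dt-\frac{G(L)}c}\le\frac{m\abs{\ln c}}c .
\end{equation}

\begin{theorem}\label{thm:two}\ \\
Let $k=2$. For every set expression and every shape, $V^*(\theta)=\min_{0\le\gamma\le1}V_\gamma(\theta)$. For the intersection, $V_\gamma(\theta)=1/f(w_\gamma)$, where
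\begin{equation*}
f(w)=\frac w{p+w}+\frac w{q+w}-w,\qquad w_\gamma=\gamma\,\frac nu+(1-\gamma)\,\frac n{\max(a,b)} .
\end{equation*}
\end{theorem}
\begin{proof}
Write $I_1,I_2,I_{12}$ for the three forms $I_R(\theta,v)$, and let $D=I_{12}-I_1-I_2$. We have $\lambda^1_{12}=1/u$ and $\lambda^0_{12}=1/\max(a,b)$. Also, $\lambda_1^\gamma+\lambda_{12}^\gamma=1/a$ and $\lambda_2^\gamma+\lambda_{12}^\gamma=1/b$. Thus
\begin{equation}\label{eq:Qtwo}
Q_\gamma=\frac{I_1}a+\frac{I_2}b+\lambda^\gamma_{12}D .
\end{equation}

Now take any sketch of size at most $m$. In the same way,
\begin{equation*}
\sum_R\omega_R(t\theta)I_R=\sigma(ta)I_1+\sigma(tb)I_2+\omega_{12}(t\theta)D .
\end{equation*}
The set $Z_1\cap Z_2$ is contained in both windows. By Lemma \ref{lem:window}(a,b), it contains the window of $A\cup B$. Therefore
\begin{equation}\label{eq:sandwich}
\sigma(tu)\le\omega_{12}(t\theta)\le\sigma\big(t\max(a,b)\big).
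\end{equation}
We use the right inequality if $D\ge0$ and the left one if $D<0$, and integrate over $t$. Eqs.~\eqref{eq:G} and \eqref{eq:Qtwo} give
\begin{equation*}
\Phi_{m,L}\le\frac{G(L)}{m\ln L}\max(Q_0,Q_1)+O\Big(\frac1{\ln L}\Big)\le\max(Q_0,Q_1)+O\Big(\frac1{\ln L}\Big),
\end{equation*}
locally uniformly in $(\theta,v)$. Hence every scheme satisfies
\begin{equation*}
\frac1{V(\Sigma;\theta)}\le\inf_{\ell(v)=1}\max_{\gamma}Q_\gamma(\theta,v)=\max_\gamma\min_{\ell(v)=1}Q_\gamma(\theta,v)=\max_\gamma\frac1{V_\gamma(\theta)} .
\end{equation*}
The inequality is Lemma \ref{lem:vt}. The first equality is the minimax theorem, which applies because $Q_\gamma$ is convex in $v$ and affine in $\gamma\in[0,1]$. By Theorem \ref{thm:hybrid}, the bound is attained.

For the intersection, $\ell(v)=1$ means that $v_{12}=1$. Let $x=(\alpha v_1+n)/a$ and $y=(\beta v_2+n)/b$, which range freely over the reals. Then $I_1=ax^2$, $I_2=by^2$ and $I_{12}=\alpha v_1^2+\beta v_2^2+n$. We have
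\begin{equation*}
\alpha v_1^2+n-ax^2=\frac{\alpha n}a(v_1-1)^2=\frac np(x-1)^2,
\end{equation*}
and similarly for $B$. Since $n\lambda^\gamma_{12}=w_\gamma$, Eq.~\eqref{eq:Qtwo} becomes
\begin{equation*}
Q_\gamma=x^2+\frac{w_\gamma}p(x-1)^2+y^2+\frac{w_\gamma}q(y-1)^2-w_\gamma .
\end{equation*}
The minimum of $x^2+(w/p)(x-1)^2$ is $w/(p+w)$. Thus the minimum of $Q_\gamma$ is $f(w_\gamma)$.
\end{proof}

For $\gamma=1$, the identity $\alpha u+na=a^2+\alpha\beta$ and its counterpart for $B$ give
\begin{equation*}
\frac{n^2V_1}m=\frac{nu}m\Big(1+\frac{\beta n}{a^2+\alpha\beta}+\frac{\alpha n}{b^2+\alpha\beta}\Big)^{-1},
\end{equation*}
which is the Cram\'er--Rao bound of \cite[Corollary 2]{CKY}.

\section{An Analysis of the Two Known Sketches}\label{sec:analysis}

In this section we compare the variances $V_0$ of bottom-$m$ and $V_1$ of MinHash with the optimum $V^*$.

\subsection{Analysis for Two Sets}

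\begin{corollary}\label{cor:phases}\ \\
Consider the intersection of two sets, and let $\chi(w)=p/(p+w)^2+q/(q+w)^2$. MinHash is optimal if and only if $\chi(n/u)\le1$. Bottom-$m$ is optimal if and only if $\chi(n/\max(a,b))\ge1$. Otherwise, the hybrid with $\chi(w_\gamma)=1$ is optimal and is strictly better than both. For $a=b$,
\begin{equation*}
V^*=\begin{cases}
V_0=\dfrac{1+\rho}{2\rho}, & 0<\rho\le\frac13,\\[2ex]
\Big(\sqrt2-\sqrt{\frac{1-\rho}{1+\rho}}\,\Big)^{-2}, & \frac13<\rho<\sqrt{\sqrt5-2},\\[2ex]
V_1=\dfrac{1+\rho^2}{\rho(1+2\rho-\rho^2)}, & \sqrt{\sqrt5-2}\le\rho<1,
\end{cases}
\end{equation*}
and $V_1<V_0$ if and only if $\rho>\sqrt2-1$.
\end{corollary}
\begin{proof}
The function $f$ is strictly concave, $f'=\chi-1$, and $w_1<w_0$. This proves the first part.

For $a=b$ we have $p=q=\frac{1-\rho}{1+\rho}$, $w_0=1-p$, $w_1=\rho$ and $p+\rho=\frac{1+\rho^2}{1+\rho}$. Substituting into $f$ gives the formulas for $V_0$ and $V_1$, for all $\rho\in(0,1)$. The condition $\chi(w_0)\ge1$ reads $2p\ge1$, or $\rho\le\frac13$. The condition $\chi(w_1)\le1$ reads $2(1-\rho^2)\le(1+\rho^2)^2$, or $\rho^2\ge\sqrt5-2$. In between, the maximizer satisfies $p+w=\sqrt{2p}$, and then $f(w)=(\sqrt2-\sqrt p)^2$. Finally, $V_1<V_0$ is equivalent to $(1-\rho)(\rho^2+2\rho-1)>0$.
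\end{proof}

The advantage of MinHash on similar sets has a simple explanation. Two bottom-$m$ sketches of equally large sets stop at almost the same position, so both spend a fraction $p$ of their space outside the intersection. In MinHash, when an element of $A\setminus B$ takes a bucket of $A$, the same bucket of $B$ keeps searching, and it usually finds a common element.

\subsection{No Sketch Is Optimal for All Shapes}

The optimal $\gamma$ depends on the shape. The next theorem shows that no other sketch removes this dependence.

\begin{theorem}\label{thm:nouniform}\ \\
Consider the intersection of two sets, and shapes with $a=b$. If a scheme has a smaller variance than $V_0$ at one such shape, then it has a larger variance than $V_0$ at every such shape with $\rho<1/3$. In particular, no scheme attains $V^*$ at all shapes.
\end{theorem}
\begin{proof}
Let $\kappa=n/a$. Then $V_0=1/\kappa$, and $\rho<1/3$ is equivalent to $\kappa<1/2$. Since $\omega_R(t\theta)\le m/(ta)$, multiplying $\theta$ by a constant changes $\Phi_{m,L}$ by $O(1/\ln L)$, locally uniformly. We may therefore normalize $a=b=1$.

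Let $e_\kappa(t)=\E\mu(Z_1\setminus Z_2)$ at parameter $t\theta$, and let $d(\kappa)=\frac1{m\ln L}\int_0^Le_\kappa(t)\,dt$. Note that $0\le d(\kappa)\le1+o(1)$. For the direction $v_1=v_2=0$, $v_{12}=1$, we have $I_{12}=\kappa$ and $I_1=I_2=\kappa^2$. Also, $\omega_1=\omega_2=e_\kappa$ and $\omega_{12}=\sigma-e_\kappa$. Eq.~\eqref{eq:G} gives
\begin{equation}\label{eq:d}
\Phi_{m,L}\le\kappa+\kappa(2\kappa-1)\,d(\kappa)+o(1).
\end{equation}

We claim that $d(\kappa')\le2d(\kappa)$ for $\kappa\le\kappa'$. Let $A$ and $B$ have overlap $\kappa'$. Form a third set $C$ by thinning $A\cap B$ to intensity $t\kappa$ and adding new elements with intensity $t(1-\kappa)$. Both $(A,C)$ and $(C,B)$ have overlap $\kappa$. The claim follows from $Z(A)\setminus Z(B)\subseteq(Z(A)\setminus Z(C))\cup(Z(C)\setminus Z(B))$.

Let $\bar d=\liminf_m\liminf_Ld(1/2)$. The perturbed shapes $\theta^\xi$ also have $a=b$, and $v^\xi=v/(1+\xi)$. So Eq.~\eqref{eq:d} applies to them, with the perturbed $\kappa$ and a factor $(1+\xi)^{-2}$. Lemma \ref{lem:vt} and the claim yield
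\begin{equation*}
\frac1{V(\Sigma;\theta)}\le\begin{cases}\kappa-\frac12\kappa(1-2\kappa)\bar d,&\kappa<\frac12,\\[1ex] \kappa+2\kappa(2\kappa-1)\bar d,&\kappa>\frac12.\end{cases}
\end{equation*}
If $\Sigma$ beats $V_0$ at some shape, then $\kappa>1/2$ there by Corollary \ref{cor:phases}, and the second line forces $\bar d>0$. The first line then gives $V(\Sigma;\theta)>1/\kappa$ for every $\kappa<1/2$.
\end{proof}

\subsection{Analysis for Many Sets}

With $k$ sets, a sketch can gain information by spreading its $k$ windows apart. The size bound alone would allow their union to be $k$ times as large as one window. Mergeability reduces this factor to $H_k$, on average over scales.

\begin{lemma}\label{lem:harmonic}\ \\
Let $U\subseteq[k]$, and suppose that $a_i\ge c>0$ for all $i\in U$. For every mergeable sampling sketch and every $L>0$,
\begin{equation*}
\int_0^L\E_{t\theta}\,\mu\Big(\bigcup_{i\in U}Z_i\Big)dt\le H_k\int_0^L\sigma(tc)\,dt .
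\end{equation*}
\end{lemma}
\begin{proof}
Fix $z\in\Omega$. Let $g(t)$ be the probability that $z$ lies in the window of a Poisson process of intensity $tc\mu$. This function is continuous, and it is nonincreasing by Lemma \ref{lem:window}(b). By the same lemma, the events $\{z\notin Z_i\}$ are increasing. The Harris inequality \cite[Theorem 20.4]{LP} states that increasing events of a Poisson process are positively correlated. Therefore
\begin{equation*}
\Pr\Big(z\in\bigcup_{i\in U}Z_i\Big)\le\varphi(g(t)),\qquad\varphi(x)=1-(1-x)^k .
\end{equation*}
It suffices to prove that $\int_0^L\varphi(g)\le H_k\int_0^Lg$, and then to integrate over $z$.

We first show that $g(t)^{1/t}$ is nonincreasing. Split a process with parameter $t=lh$ into $l\ge2$ independent pieces with parameter $h$. If $z$ is in the window of the whole process, it remains in the window when any one piece is removed. The Loomis--Whitney inequality for product measures \cite{Finner} states that if the event $E_j$ does not depend on the $j$th of $l$ independent variables, then $\Pr(\bigcap_jE_j)^{l-1}\le\prod_j\Pr(E_j)$. Hence $g(lh)^{l-1}\le g((l-1)h)^l$. This proves the monotonicity for arguments with a rational ratio, and continuity gives the rest.

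Now redefine $g$ to be $0$ beyond $L$, which preserves this monotonicity. Let $\eta=\int_0^\infty g$. We may assume that $\eta>0$. Put $g_0(t)=e^{-t/\eta}$. There is $t_0\in[0,L]$ such that $g\ge g_0$ on $(0,t_0)$ and $g\le g_0$ on $(t_0,\infty)$. Therefore
\begin{equation*}
\varphi(g(t))-\varphi(g_0(t))\le\varphi'(g_0(t))\,(g(t)-g_0(t))\le\varphi'(g_0(t_0))\,(g(t)-g_0(t)).
\end{equation*}
The first inequality holds because $\varphi$ is concave, and the second because $\varphi'(g_0(t))$ is nondecreasing in $t$. The right side integrates to $0$. Finally, $\int_0^\infty\varphi(g_0)=\eta\int_0^1\varphi(x)\,dx/x=\eta H_k$.
\end{proof}

\begin{theorem}\label{thm:many}\ \\
Fix $k\ge2$.\\
(a) For every set expression and every shape, $V_0(\theta)/H_k\le V^*(\theta)\le V_0(\theta)$.\\
(b) For the $k$-way intersection, the supremum of $V_0(\theta)/V_1(\theta)$ over shapes with $a_1=\dots=a_k$ is at least $H_k-1$.
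\end{theorem}
\begin{proof}
(a) The upper bound is Theorem \ref{thm:hybrid}. For the lower bound, order the sets so that $a_1\le\dots\le a_k$. If $R\subseteq R'$, then the regions of each cell of $R$ are partitioned by cells of $R'$. Jensen's inequality gives $I_R\le I_{R'}$. Hence $\Delta_i=I_{[i]}-I_{[i-1]}\ge0$, where $I_{[0]}=0$.

For bottom-$m$, we have $\lambda^0_{[i]}=1/a_i-1/a_{i+1}$, with $1/a_{k+1}=0$, and all other $\lambda^0_R$ vanish. Summation by parts gives $Q_0=\sum_i\Delta_i/a_i$. For an arbitrary sketch,
\begin{equation*}
\sum_R\omega_R(t\theta)I_R\le\sum_R\omega_R(t\theta)I_{[\max R]}=\sum_{i=1}^k\Delta_i\,\E_{t\theta}\,\mu\Big(\bigcup_{j\ge i}Z_j\Big).
\end{equation*}
Apply Lemma \ref{lem:harmonic} with $c=a_i$ to the $i$th term, and then Eq.~\eqref{eq:G}. This gives $\Phi_{m,L}\le H_kQ_0+O(1/\ln L)$ locally uniformly. Lemma \ref{lem:vt}, applied to the minimizer of $Q_0$, proves (a).

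(b) Let $\theta_{[k]}=\kappa$, let $\theta_{\{i\}}=1$ for every $i$, and let $\theta_T=\zeta$ for all other $T$. We let $\zeta\to0$ and then $\kappa\to0$. The sets have a common size $a\to1$. Thus $Q_0=I_{[k]}/a$ and $V_0=a/\kappa$.

Let $v$ minimize $Q_1$ subject to $v_{[k]}=1$. Comparison with the indicator vector of $[k]$ shows that $Q_1(\theta,v)\le k\kappa$. On the other hand, $Q_1(\theta,v)\ge\frac1u\sum\theta_Tv_T^2$. Hence $\zeta\abs{v_T}=O(\sqrt\zeta)$ for the regions of size $\zeta$.

If $\abs R\ge2$, the cell $(R,R)$ consists of the region $[k]$ and of regions of size $\zeta$. It follows that
\begin{equation*}
I_R(\theta,v)\ge\frac{(\kappa+O(\sqrt\zeta))^2}{\kappa+O(\zeta)}\longrightarrow\kappa\quad\text{as }\zeta\to0 .
\end{equation*}
The sum $\sum_{\abs R\ge2}\lambda_R^1$ is the expected second largest value among $\tau_1,\dots,\tau_k$. In our limit these become independent exponential variables of rate $1$. By dominated convergence, the sum tends to $\frac12+\dots+\frac1k$. Therefore $V_0/V_1=aQ_1(\theta,v)/\kappa\ge H_k-1-o(1)$.
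\end{proof}

The shapes in (b) have very small regions, and $m$ tends to infinity after the shape is fixed. We make no claim about how large $m$ must be before this gain appears.

\section{Numerical Results}\label{sec:num}

Table \ref{tab:values} evaluates the formulas of Corollary \ref{cor:phases}. These are computed values, and no simulation is involved. For two sets of equal size, the possible gain over bottom-$m$ is modest: at $\rho=2/3$, the variance drops from $5/4$ to $39/34$, or by $8\%$. For $\rho\le1/3$, no mergeable sampling sketch gains anything.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$\rho$ & bottom-$m$ ($V_0$) & MinHash ($V_1$) & optimum ($V^*$) & optimal $\gamma$\\\hline
$0.1$ & $5.500$ & $8.487$ & $5.500$ & $0$\\\hline
$1/3$ & $2.000$ & $2.143$ & $2.000$ & $0$\\\hline
$0.4$ & $1.750$ & $1.768$ & $1.733$ & $0.43$\\\hline
$0.5$ & $1.500$ & $1.429$ & $1.429$ & $1$\\\hline
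$2/3$ & $1.250$ & $1.147$ & $1.147$ & $1$\\\hline
$0.9$ & $1.056$ & $1.011$ & $1.011$ & $1$\\\hline
\end{tabular}
\caption{Asymptotic variance for the intersection of two sets of equal size}\label{tab:values}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We determined the minimal asymptotic variance of two-set intersection estimation over all mergeable sampling sketches. The MinHash bound of \cite{CKY} and the variance of bottom-$m$ are the two ends of a one-parameter family, and this family contains the optimum for every shape. For $k$ sets, the largest factor by which a sketch in the class can improve on bottom-$m$ lies between $H_k-1$ and $H_k$. Two questions remain open: the exact value of $V^*$ for $k\ge3$, and whether one sketch can be within a factor $o(\log k)$ of $V^*$ for all shapes and expressions.

\begin{thebibliography}{99}
\bibitem{BP} R.~E. Barlow and F.~Proschan. \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.
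\bibitem{Beyer} K.~Beyer, P.~J. Haas, B.~Reinwald, Y.~Sismanis, and R.~Gemulla. On synopses for distinct-value estimation under multiset operations. In \emph{SIGMOD}, 2007.
\bibitem{BEM} Z.~W. Birnbaum, J.~D. Esary, and A.~W. Marshall. A stochastic characterization of wear-out for components and systems. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem{Broder} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.
\bibitem{HIP} E.~Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In \emph{PODS}, 2014.
\bibitem{CK07} E.~Cohen and H.~Kaplan. Summarizing data using bottom-$k$ sketches. In \emph{PODC}, 2007.
\bibitem{CK09} E.~Cohen and H.~Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. In \emph{SIGMETRICS}, 2009.
\bibitem{CKY} R.~Cohen, L.~Katzir, and A.~Yehezkel. A minimal variance estimator for the cardinality of big data set intersection. arXiv:1606.00996, 2016.
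\bibitem{Theta} A.~Dasgupta, K.~Lang, L.~Rhodes, and J.~Thaler. A framework for estimating stream expression cardinalities. arXiv:1510.01455, 2015.
\bibitem{Ertl17} O.~Ertl. New cardinality estimation methods for HyperLogLog sketches. arXiv:1706.07290, 2017.
\bibitem{Ertl21} O.~Ertl. SetSketch: Filling the gap between MinHash and HyperLogLog. \emph{PVLDB}, 14, 2021.
\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1992.
\bibitem{HLL} P.~Flajolet, \'E.~Fusy, O.~Gandouet, and F.~Meunier. HyperLogLog: The analysis of a near-optimal cardinality estimation algorithm. In \emph{AofA}, 2007.
\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{LM} G.~Last and I.~Molchanov. Poisson hulls. arXiv:2212.02150, 2022.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
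\bibitem{PSW} R.~Pagh, M.~St\"ockel, and D.~P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In \emph{PODS}, 2014.
\bibitem{PW} S.~Pettie and D.~Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. In \emph{STOC}, 2021.
\bibitem{Plott} C.~R. Plott. Path independence, rationality, and social choice. \emph{Econometrica}, 41, 1973.
\bibitem{Ting14} D.~Ting. Streamed approximate counting of distinct elements: Beating optimal batch methods. In \emph{KDD}, 2014.
\bibitem{Ting16} D.~Ting. Towards optimal cardinality estimation of unions and intersections with sketches. In \emph{KDD}, 2016.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:vt}]
Fix $m$, and fix $\delta>0$ so small that $\varepsilon=2\delta\max_T\abs{v_T}<1$. We may assume that $r_m(\varepsilon)$ is finite. Draw $\xi$ from the density $\delta^{-1}\cos^2(\pi\xi/2\delta)$ on $[-\delta,\delta]$, whose Fisher information is $\pi^2/\delta^2$. Then draw the input from the Poisson model with parameter $t\theta^\xi$. The van Trees inequality \cite{GL} states that every estimator $\widehat\xi$ satisfies
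\begin{equation}\label{eq:vt}
\E(\widehat\xi-\xi)^2\ge\frac1{\bar F_t+\pi^2/\delta^2},\qquad\bar F_t=\E_\xi\,F(t\theta^\xi,v^\xi).
\end{equation}
It applies because Eq.~\eqref{eq:like} is smooth and positive in $\xi$ and can be differentiated under the integral sign.

Let $n$ be the size of the expression for the shape $\theta$, and let $n_t$ be its size in the random input. Since $\ell(v)=1$, the mean of $n_t$ given $\xi$ is $tn(1+\xi)$. Let $\widehat\xi$ be the point of $[-\delta,\delta]$ closest to $\widehat n/(tn)-1$.

As $t\to\infty$, every region size is within a factor $1\pm t^{-1/3}$ of its mean with probability $1-o(1)$, uniformly in $\xi$. On this event the input belongs to $C(\theta,\varepsilon)$, and
\begin{equation*}
\vert\widehat\xi-\xi\vert\le\frac{\abs{\widehat n-tn(1+\xi)}}{tn}\le(1+\delta+o(1))\abs{\frac{\widehat n}{n_t}-1}+o(1).
\end{equation*}
Outside this event, $\vert\widehat\xi-\xi\vert\le2\delta$. Given the region sizes, the hash values are independent with law $\mu$. Therefore $\limsup_t\E(\widehat\xi-\xi)^2\le(1+\delta)^2r_m(\varepsilon)$.

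The lower limit of a nonnegative function is at most the lower limit of its logarithmic averages. Hence $\liminf_t\bar F_t\le m\liminf_L\sup_\xi\Phi_{m,L}(\theta^\xi,v^\xi)$. Together with Eq.~\eqref{eq:vt}, this gives
\begin{equation*}
\frac1{m\,r_m(\varepsilon)}\le(1+\delta)^2\Big(\liminf_{L\to\infty}\sup_{\abs\xi\le\delta}\Phi_{m,L}(\theta^\xi,v^\xi)+\frac{\pi^2}{m\delta^2}\Big).
\end{equation*}
Take the lower limit as $m\to\infty$, and then let $\delta\to0$.
\end{proof}

In the next lemma, $\Vert\cdot\Vert_r$ is the $L^r$ norm, for any fixed $r\ge2$. Expectations and norms refer to the limit model from the proof of Theorem \ref{thm:hybrid}. Parts (a)--(c) hold uniformly on compact sets of shapes.

\begin{lemma}\label{lem:limit}\ \\
The $\gamma$-hybrid sketch has the following properties.
\begin{enumerate}
\item[(a)] As $m\to\infty$, $\Vert W_R/m-\lambda_R^\gamma\Vert_r=O(m^{-1/2})$ and $\Vert m/W_{[k]}\Vert_r=O(1)$.
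\item[(b)] The variables $M_{R,J}=N_{R,J}-\theta_{R,J}W_R$ are orthogonal. They satisfy $\E M_{R,J}^2=\theta_{R,J}\E W_R$ and $\Vert M_{R,J}\Vert_r=O(\sqrt m)$.
\item[(c)] For fixed $m$, $t\,\omega_R(t\theta)\to\E W_R$ as $t\to\infty$.
\item[(d)] Fix $m\ge4$, and consider inputs with Venn vectors $t\theta^{(t)}$, where $t\to\infty$ and $\theta^{(t)}$ tends to a shape $\theta$. Then the relative mean squared error of Algorithm \ref{alg} converges to its value in the limit model.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In Eq.~\eqref{eq:W}, the $\lfloor\gamma m\rfloor$ buckets of capacity $1$ contribute independent, identically distributed terms with mean $\lambda^1_R$ and exponential tails. Their sum is $\gamma m\lambda_R^1+O(\sqrt m)$ in $L^r$. In the last bucket, of capacity $c$, the variable $a_i\tau_{ij}$ is $\operatorname{Gamma}(c)$, so $\tau_{ij}=c/a_i+O(\sqrt m)$ in $L^r$. Since $\psi_R$ is Lipschitz and homogeneous, this bucket contributes $(1-\gamma)m\lambda_R^0+O(\sqrt m)$.

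Next, $W_{[k]}$ is at least the measure of the window of the union, which is distributed as $\operatorname{Gamma}(m)/u$. The $r$th moment of $m/\operatorname{Gamma}(m)$ is $m^r/((m-1)\cdots(m-r))=O(1)$ for integer $r<m$.

(b) Scan all buckets together, by increasing position. Whether $R(z)=R$ at a given position is determined by the points at smaller positions. Thus $M_{R,J}$ is the final value of a martingale: the integral of this predictable indicator against the compensated process of points with $T\cap R=J$. Its quadratic variation is $N_{R,J}\le km$, and its predictable variation is $\theta_{R,J}W_R$. The martingales of different cells have no common jumps, so they are orthogonal. The Burkholder--Davis--Gundy inequality gives $\E\abs{M_{R,J}}^r\le C_r\,\E N_{R,J}^{r/2}\le C_r(km)^{r/2}$.

(c) In the Poisson model with parameter $t\theta$, multiply all positions by $t$. The thresholds become those of the limit model, truncated at $t/\nu$. The claim follows from their exponential tails and the Lipschitz property of $\psi_R$.

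(d) Again multiply all positions by $t$, which divides $\widehat n$ by $t$. On every bounded range of positions, the labelled hash values converge in total variation to the Poisson processes of the limit model. This is the Poisson approximation of the binomial distribution. The thresholds are almost surely finite in the limit model, so $\widehat n/n$ converges in distribution.

It remains to prove that $(\widehat n/n)^2$ is uniformly integrable. Let $u\ge\nu$ be the union size of the input, let $x\le1$, and return to the original positions. If $uW_{[k]}<x$, then every bucket in the sketch of the union is full, and all $m$ stored positions are below $x/u$. A union bound over ordered $m$-tuples of elements gives
\begin{equation*}
\Pr(uW_{[k]}<x)\le u^m(x/u)^m=x^m .
\end{equation*}
Since $0\le\widehat n\le2km/W_{[k]}$ and $u/n$ is bounded, the third moment of $\widehat n/n$ is bounded in $t$. This completes the proof.
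\end{proof}

\end{document}
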